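# Action Quantization Can Cost Exponentially Many Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that predict action tokens are usually trained on demonstrations that were executed with continuous actions and rounded afterwards. Cao and Xie (2026) bound the regret of this procedure by a statistical term plus a quantization term, assuming either smooth quantized policies or a small class of transition models. We show that without these assumptions no algorithm satisfies a bound of that form, and we determine what replaces it.

Consider stable dynamics with horizon $H$ and Gaussian noise of scale $\sigma$, an optimal deterministic expert in a known class of $N$ policies, and uniform bins of half-width $\varepsilon$. Up to universal constants and one step of the horizon, the minimax regret from $n$ demonstrations is

$$
H\varepsilon+\sum_{j=0}^{H-1}\Phi\Big(\Phi^{-1}(p)+\frac{\varepsilon\sqrt j}{\sigma}\Big),\qquad p=\min\Big\{\frac12,\frac{\ln N}{n}\Big\},
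$$

where $\Phi$ is the standard normal distribution function. Log-loss behavior cloning attains this rate. Thus roughly $e^{H\varepsilon^2/2\sigma^2}\ln N$ quantized demonstrations are needed where order $\ln N$ raw ones suffice. Exponentially many are still needed with bounded actions and four $L$-Lipschitz policies, for every $L>1$, and this threshold on $L$ is sharp.

## 1 Introduction

Behavior cloning (BC) fits a policy to expert demonstrations. If the expert is deterministic and belongs to a class of $N$ policies, its regret is $O(H\log N/n)$ (Foster et al., 2024). The number of demonstrations needed for a given per-step accuracy therefore does not grow with the horizon.

Autoregressive policies add a rounding step, since they read and emit actions from a finite alphabet. Cao and Xie (2026), cited below as [CX], ask how the rounding error $\varepsilon$ interacts with the statistical error. For deterministic experts they prove the lower bound $H(1/n+\varepsilon)$. Their upper bounds are also sums, but each needs an assumption beyond stability. One route requires smooth quantized policies, which for binning amounts to a bound on the expert's Lipschitz constant. The other requires a realizable class $\mathcal M$ of transition models and pays for $\log|\mathcal M|$.

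Can both assumptions be dropped? Their negative example [CX, Theorem 6] leaves this open, because it concerns one algorithm and a quantizer that makes large errors on rare actions. We study the question under favorable conditions: the bins are uniform, the system is stable and noisy, and the expert is optimal. Each source of error is then harmless on its own. Raw data give regret $O(H\log N/n)$, and unlimited quantized data give $O(H\varepsilon)$. We show that the two together can force regret $\Omega(H)$ until $n$ is exponential in $H$.

**Contributions.**

1. We determine the minimax regret in this setting (Theorems 1 and 2). The lower bound covers randomized, history-dependent learners. It holds if the learner only *sees* tokens, and also if it sees raw actions and only has to *play* tokens.
2. We locate the number of demonstrations at which the per-step regret begins to vanish, including the constant in the exponent (Corollary 3).
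3. We show that the Lipschitz restriction in [CX] cannot be relaxed to any $L>1$, and that the dependence of a model-based guarantee on $\log|\mathcal M|$ cannot be removed (Section 4.2).
4. We show that the exponential cost disappears if the rounded actions are executed during data collection (Section 5).

### 1.1 Related Work

**Sample Complexity of Imitation Learning.** Rajaraman et al. (2020) prove lower bounds by hiding the expert's action at states that the data miss. We use this device in the last step of our construction. Foster et al. (2024) show that, with exact actions, interaction does not improve on BC in the worst case. Sriraman et al. (2026) study noisy expert feedback, a different imperfection under which on-policy learning is preferable to BC.

**Compounding Error in Continuous Control.** Simchowitz et al. (2025) prove exponential amplification of regression error, using expert–dynamics pairs that the data cannot distinguish. For open-loop stable systems their bounds restrict the learned policy, and their unrestricted bound uses unstable dynamics. Zhang et al. (2025) show that action chunking prevents this amplification in noiseless stable systems. Lazzati et al. (2026) exhibit particular Markov and chunked policies whose errors compound exponentially. Our bounds concern sample complexity for a finite class, and they hold in stable systems for arbitrary learned policies.

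**Action Quantization.** Near-optimality of discretized optimal control is classical (Bertsekas, 1975). Recent work studies the value lost to a quantized action set (Sun et al., 2026), one-step errors of tokenizers (Chen et al., 2026), and the empirical strength of uniform bins (Yi et al., 2026). The best earlier joint lower bound in $n$ and $\varepsilon$ that we know for deterministic experts is [CX, Theorem 8].

**Gaussian Change of Measure.** The function $\Phi(\Phi^{-1}(p)+\mu)$ and its adaptive composition rule come from Gaussian differential privacy (Dong et al., 2022) and policy smoothing (Kumar et al., 2022). Our upper bound is a short application of that rule. Kumar et al. also show that the rule is tight for a fixed worst-case policy under attack. Our main task is to show that rounding alone attains it against every learner, including one that tries to detect and correct its drift.

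## 2 Preliminaries

### 2.1 Background

**Markov Decision Process.** A state is a pair $x=(c,z)$. The context $c$ lies in a finite subset of a Euclidean space and stays fixed during an episode, like a task instruction. The physical state $z\in\mathbb R^d$ evolves as

$$
z_{h+1}=g_h(x_h,u_h)+\sigma\omega_h,\qquad \omega_h\overset{\text{iid}}{\sim}\mathcal N(0,I_d),\quad \sigma>0 .
$$

The initial distribution is arbitrary. Actions lie in $\mathcal U=[-R,R]^{d_u}$, rewards $r_h(x,u)$ lie in $[0,1]$, and $J(\pi)$ is the expected total reward over $H$ steps.

**Quantizer.** Fix $\varepsilon\in(0,1/2]$, with $R$ a multiple of $2\varepsilon$. The quantizer $q$ rounds each coordinate to the nearest multiple of $2\varepsilon$, breaking ties toward zero. Thus $\|q(u)-u\|_\infty\le\varepsilon$. Elements of $q(\mathcal U)$ are called tokens.

**Assumption 1.** The expert $\pi^*$ is optimal from every state and step, and belongs to a known class $\Pi$ of at most $N$ deterministic Markov policies. For all $h,c,z,z',u,u'$,

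$$
\begin{aligned}
\|g_h(c,z,u)-g_h(c,z',u')\|_2&\le\tfrac12\|z-z'\|_2+\|u-u'\|_\infty,\\
|r_h(c,z,u)-r_h(c,z',u')|&\le\|z-z'\|_2+\|u-u'\|_\infty .
\end{aligned}
$$

Two trajectories with the same initial state and noise then satisfy
$$\|z_{h+1}-z'_{h+1}\|_2\le\sum_{k\le h}2^{k-h}\|u_k-u'_k\|_\infty .$$
This is the global exponential stability condition (P-EIISS) of [CX].

### 2.2 Behavior Cloning and Other Learners

A learner knows $\Pi$, $q$, $\sigma$, $H$ and the initial distribution. It does not know $g$ or $r$, and it never observes rewards. It receives $n$ independent expert trajectories and then controls one fresh *test episode*, using any randomized, history-dependent rule. Its regret is $J(\pi^*)$ minus its expected reward, with the expectation also taken over the data.

A **token learner** obeys at least one of two restrictions.

- *Token input:* demonstrations show $(x_h,q(u_h))$. The learner may play any action.
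- *Token output:* demonstrations show $(x_h,u_h)$. The learner must play tokens.

Log-loss BC over the class $q\circ\Pi$ obeys both. Since the class is deterministic, it plays $q\circ\hat\pi$ for some $\hat\pi\in\Pi$ that reproduces every demonstrated token.

Throughout, $N\ge4$ and

$$
p=\min\Big\{\frac12,\frac{\ln N}{n}\Big\},\qquad G_\mu(a)=\Phi\big(\Phi^{-1}(a)+\mu\big),\qquad \Psi(H)=H\varepsilon+\sum_{j=0}^{H-1}G_{\varepsilon\sqrt j/\sigma}(p).
$$

For $\mu\ge0$, the derivative $G_\mu'(a)=\exp(-\mu\Phi^{-1}(a)-\mu^2/2)$ is positive and nonincreasing. So $G_\mu$ is increasing and concave on $[0,1]$, with $G_\mu(0)=0$.

## 3 Regret Analysis Under Gaussian Noise and an Optimal Expert

The upper bound needs neither a smooth policy nor a transition model.

**Theorem 1.** *Under Assumption 1, log-loss BC with quantized actions has regret at most $3\Psi(H)$.*

As $n\to\infty$, $\Psi(H)$ tends to $H\varepsilon$. As $\varepsilon\to0$, it tends to $Hp$. Between these limits it can be much larger than $H\varepsilon+Hp$.

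**Proof Sketch.** Stability makes the optimal $Q$-function Lipschitz in the action, so the rounded expert $q\circ\pi^*$ loses only $O(H\varepsilon)$. BC follows the rounded expert until their first disagreement. Under the demonstration distribution, disagreement has probability $O(p)$. Executing rounded actions shifts each Gaussian transition by at most $\varepsilon$, and $j$ such shifts raise a probability $p$ to at most $G_{\varepsilon\sqrt j/\sigma}(p)$. Appendix A gives the details.

## 4 Lower Bound

### 4.1 The Minimax Rate

**Theorem 2.** *Let $H\ge3$, $N\ge4$, $n\ge1$, $\varepsilon\in(0,1/2]$ and $\sigma>0$. Every token learner has regret at least $10^{-6}\,\Psi(H-1)$ on some instance satisfying Assumption 1. The instance has $d=1$, $d_u\le2$, and a context of $O(\log(n+1))$ bits.*

The fixed context is a convenience. Appendix B.7 replaces it by a second noisy, contracting coordinate with a widely spread initial value.

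**Corollary 3.** *Suppose that $H\to\infty$, $\varepsilon\to0$ and $H\varepsilon^2/\sigma^2\to\infty$, with*

$$
\frac{\ln(1/p)}{H\varepsilon^2/2\sigma^2}\to\alpha\in[0,\infty].
$$

*Then every limit point of the minimax regret divided by $H$ lies between $10^{-6}(1-\alpha)_+$ and $3(1-\alpha)_+$.*

To leading order, $n$ demonstrations therefore support a horizon of $2(\sigma/\varepsilon)^2\ln(n/\ln N)$ steps and no more.

**Proof Sketch of Theorem 2.** The episode has two phases.

During the first $m$ steps, one coordinate of the expert's action sits on the edge of a bin. Missing it makes the state drift in a direction that depends on the context. The expert's displacement is Gaussian with variance $m\sigma^2$, while a token learner picks up an additional displacement of about $m\varepsilon$. Context-dependent offsets hide this drift, so in a new context the learner cannot measure and cancel it.

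The dynamics then compare the displacement with a tolerance that the expert exceeds with probability of order $p$. The learner exceeds it with probability of order at least $G_{\varepsilon\sqrt m/\sigma}(p)$.

The second phase must keep the learner off course, although the system forgets every action after one step. To do this, the state repeatedly displays a random key, and the expert enters the key as its action. An accurate entry displays the next key correctly. An inaccurate entry corrupts the next key in proportion to the error. A potential argument shows that no strategy is likely to recover. The corrupted states reach a region where the policies in $\Pi$ disagree and the demonstrations give no information.

### 4.2 Lipschitz Experts and Transition Models

To reach the exact constant in the exponent, Theorem 2 uses experts with a large Lipschitz constant and a large action range. The exponential itself needs neither.

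**Theorem 4.** *Fix $L>1$ and put $B=\lceil\ln8000/\ln L\rceil$. Let $H$ be sufficiently large in terms of $L$, let $e^{-H/(8B)}\le\varepsilon\le H^{-4}$, and suppose that*

$$
\ln(12n)\le\frac{(1-1/L)^2}{81}\cdot\frac{H\varepsilon^2}{\sigma^2}.
$$

*There is a class of four $L$-Lipschitz policies for which every token learner has regret at least $H/(8192B)$ on some instance satisfying Assumption 1. In these instances $d=1$, $d_u=2$, $R\le16000L+1$, the maps $g_h$ do not depend on $z$, and the expert's action is the unique optimal action at every state.*

For example, take $\sigma=\varepsilon=H^{-4}$. BC with raw actions has regret at most $3H/n$, and BC with unlimited quantized data has regret at most $3H^{-3}$. Yet every token learner has regret $\Omega_L(H)$ until $n=e^{\Omega_L(H)}$. Taking instead $\sigma=\varepsilon=e^{-\sqrt H}$ and $n=\lceil e^{\sqrt H}\rceil$ rules out every bound of the form $\mathrm{poly}(H,\log N)\,(n^{-a}+\varepsilon^a)$ with $a>0$.

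**The Lipschitz Threshold.** When $g_h$ does not depend on $z$, the stability modulus in [CX, Theorem 3] can be taken to be the identity. Their condition for binning then reads $L<(k-2)/(k+1)$ for some $k$, that is, $L<1$. The next statement restates their guarantee in our setting and includes the endpoint.

**Proposition 5.** *Suppose that Assumption 1 holds, that $g_h$ does not depend on $z$, and that all policies in $\Pi$ are $L$-Lipschitz in $z$ with $L\le1$. Then log-loss BC has regret at most $2Hp+6H\varepsilon\min\{H,(1-L)^{-1}\}$.*

For $\sigma=\varepsilon=H^{-4}$, the sample complexity is thus independent of $H$ at $L=1$ and exponential in $H$ for every $L>1$.

**The Size of the Model Class.** The other route in [CX, Theorem 7] pays for a class of transition models. Some such payment is unavoidable.

**Corollary 6.** *Theorem 4 holds, with half the regret, even if the learner is given a finite class $\mathcal M$ that contains the true dynamics and satisfies $\ln|\mathcal M|\le C_L\,nH\ln(nH/\sigma)$.*

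So a learner needs either exponentially many demonstrations or $\tilde\Omega(\log|\mathcal M|/H)$ of them. The token-level transition model used in [CX] is determined by the dynamics and the expert, so the same conclusion holds for their notion of model class.

## 5 A Remedy: Quantizing During Data Collection

The cost arises because the demonstrations were executed with raw actions. Token labels on the right states are enough.

**Proposition 7.** *Let Assumption 1 hold.*

*(i) If the demonstrations are generated by executing $q\circ\pi^*$, then log-loss BC has regret at most $3H\varepsilon+2Hp$.*

*(ii) Suppose that the learner may run $n$ training episodes and receives the expert's token at each visited state. Then it can achieve regret at most $3H\varepsilon+H\log_2N/n$ while playing only tokens.*

Part (ii) uses the interactive protocol of Ross et al. (2011). With Theorem 4, it gives an exponential separation between offline and interactive imitation that is caused only by rounding.

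**Practical Takeaways.** When possible, the tokenizer should sit between the demonstrator and the actuators while the data are recorded. This is in the spirit of injecting the learner's errors into demonstrations (Laskey et al., 2017). For data that are already recorded, Corollary 3 gives the worst-case resolution needed: $\varepsilon$ should be below about $\sigma\sqrt{2\ln(1/p)/H}$. One more bit per coordinate quadruples the supported horizon, whereas squaring $n/\ln N$ only doubles it.

## 6 Conclusion

For optimal deterministic experts in stable systems with Gaussian noise, statistical and quantization errors combine through the function $G_\mu(p)$, and their sum can greatly understate the regret. Log-loss BC is minimax optimal up to constants and one step of the horizon, but its sample complexity can be exponential.

These are worst-case statements. The hard instances have more contexts than demonstrations, and their experts do not make the closed loop contractive. We have not determined the best constant in the exponent for fixed $L>1$, or whether the factor $H$ in Corollary 6 can be removed. Stochastic and suboptimal experts are outside the scope of Theorem 1.

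# Appendix

## A Proofs from Section 3

### A.1 Supporting Lemmas

The three lemmas below are standard. We include their proofs for completeness.

**Lemma 8.** *Let $\hat\pi\in\Pi$ reproduce the expert's tokens on $n$ i.i.d. trajectories. Let $\mathrm{err}$ be the probability that $q\circ\hat\pi$ and $q\circ\pi^*$ disagree somewhere on a fresh trajectory with the same law. Then $\mathbb E\,\mathrm{err}\le2p$.*

*Proof.* A union bound gives $\Pr(\mathrm{err}>\nu)\le\min\{1,Ne^{-n\nu}\}$. Integrating over $\nu\in[0,1]$ gives $\mathbb E\,\mathrm{err}\le\min\{1,(1+\ln N)/n\}\le2p$. ∎

The same argument without $q$ shows that BC with raw actions has regret at most $2Hp$.

**Lemma 9.** *Under Assumption 1, $J(\pi^*)-J(q\circ\pi^*)\le3H\varepsilon$.*

*Proof.* Suppose that $V^*_{h+1}$ is $2$-Lipschitz in $z$. Then
$$Q_h^*(x,u)=r_h(x,u)+\mathbb E\,V_{h+1}^*(c,g_h(x,u)+\sigma\omega)$$
is $2$-Lipschitz in $z$ and $3$-Lipschitz in $u$. Hence $V_h^*=\sup_uQ_h^*$ is $2$-Lipschitz in $z$, and by backward induction these bounds hold for all $h$. The performance difference identity writes the gap as a sum of $H$ expectations of $Q_h^*(x,\pi_h^*(x))-Q_h^*(x,q(\pi_h^*(x)))$. Each is at most $3\varepsilon$. ∎

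**Lemma 10** (Dong et al., 2022; Kumar et al., 2022). *Let $P$ and $Q$ be laws of $x_{1:j+1}$ with the same initial distribution and a context that stays fixed. Suppose that their $z$-transitions are Gaussian with covariance $\sigma^2I$, with means at most $\varepsilon$ apart at every state. Then $Q(E)\le G_{\varepsilon\sqrt j/\sigma}(P(E))$ for every event $E$.*

*Proof.* For measurable $f:\mathbb R^d\to[0,1]$, $v\in\mathbb R^d$ and $\mu\ge0$,

$$
\mathbb E\,G_\mu(f(\omega+v))\le G_{\sqrt{\mu^2+\|v\|_2^2}}\big(\mathbb Ef(\omega)\big).\tag{1}
$$

Indeed, the set $\{(w,y):y\le\Phi^{-1}(f(w))\}$ has measure $\mathbb Ef(\omega)$ under $\mathcal N(0,I_{d+1})$. Its measure under $\mathcal N((v,-\mu),I_{d+1})$ is the left side of (1). By the Neyman–Pearson lemma, a half-space maximizes the second measure given the first, and this yields the right side.

Backward induction with (1) gives $Q(E\mid x_{1:h})\le G_{\varepsilon\sqrt{j+1-h}/\sigma}(P(E\mid x_{1:h}))$. Take $h=1$ and apply Jensen's inequality over $x_1$. ∎

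### A.2 Proof of Theorem 1

Fix the data. Let $E_h$ be the event that $q\circ\hat\pi$ and $q\circ\pi^*$ disagree at one of $x_1,\dots,x_h$. Run both policies with the same initial state and noise. Their rewards at step $h$ agree outside $E_h$, so

$$
J(q\circ\pi^*)-J(q\circ\hat\pi)\le\sum_{h=1}^H\mathbb P^{q\circ\pi^*}(E_h)\le\sum_{h=1}^HG_{\varepsilon\sqrt{h-1}/\sigma}(\mathrm{err}).
$$

The second inequality is Lemma 10 together with $\mathbb P^{\pi^*}(E_h)\le\mathrm{err}$. By concavity and Lemma 8, $\mathbb E\,G_\mu(\mathrm{err})\le G_\mu(2p)\le2G_\mu(p)$. Adding the bound of Lemma 9 completes the proof. ∎

## B Proofs from Section 4

### B.1 The Hard Family

Theorems 2 and 4 use one construction with different parameters.

**Parameters.** Choose a gain $L>1$, an integer block length $B\ge1$ with $\Lambda:=L^B\ge8000$, and an integer $1\le m\le H-2$. Put

$$
\lambda=1-\frac1L,\quad K=\min\{\lfloor\log_2N\rfloor-1,\,n\},\quad p_0=\frac K{12n},\quad t=-\Phi^{-1}(p_0),\quad \tau=\sqrt{2\ln\frac{32H}{p_0}} .
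$$

Call the noise of an episode *tame* if $|\omega_h|\le\tau$ for all $h\le H$. It fails to be tame with probability at most $2He^{-\tau^2/2}=p_0/16$. Define

$$
\delta_0=\sigma t\Big(m+\sum_{j=1}^{B-1}L^{-2j}\Big)^{1/2},\qquad \delta_i=\delta:=B\sigma\tau\quad(i\ge1),\qquad \Delta=m(2\varepsilon+\sigma\tau).
$$

Choose a margin $\beta>0$ and a scale $s$ such that

$$
\Lambda\beta>8000\,\delta,\qquad s\ge\max\{1,\ 8000H^2\delta,\ 4m\Delta\}.\tag{2}
$$

Let $R$ be the least multiple of $2\varepsilon$ that is at least $2\Lambda s$. The *checkpoints* are the times $h_i=m+1+iB$ for $0\le i\le I$, where $I=\lfloor(H-m-1)/B\rfloor$.

**States.** There are $4nK$ contexts, encoded as sign vectors and divided equally among $K$ types. Write $\iota(c)$ for the type of $c$. Each episode starts with a uniform context and $z_1=0\in\mathbb R$.

**Policies and Rewards.** Write an action as $u=(a,e)$, and let $\varphi(z)=\min\{1,(z-2s)_+\}$. The class $\Pi$ is indexed by $\theta\in\{\pm1\}$ and $b\in\{\pm1\}^K$, so $|\Pi|\le2^{K+1}\le N$. The policy with index $(\theta,b)$ plays

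$$
a^*=\operatorname{clip}_{[-R,R]}(Lz),\qquad e^*=\begin{cases}\theta\varepsilon,&h\le m,\\ b_{\iota(c)}\,\varphi(z),&h\in\{h_1,\dots,h_I\},\\0,&\text{otherwise.}\end{cases}
$$

When this policy is the expert, the reward is

$$
r_h(x,u)=1-\min\big\{1,\ \max(|a-a^*|/L,\ |e-e^*|)\big\}.\tag{3}
$$

**Dynamics.** Each context has its own parameters:

- a sign $\chi\in\{\pm1\}$;
- offsets $k_2,\dots,k_{m+1}\in[0,s]$;
- keys $\kappa_1,\dots,\kappa_I\in[0,s]$;
- masks $\xi_1,\dots,\xi_I\in[0,1]$.

Set $k_1=0$ and $\kappa_0=k_{m+1}$, and define

$$
g_h(x,u)=\begin{cases}
a/L+\lambda\chi\min\{|e-\theta\varepsilon|,2\varepsilon\}+k_{h+1}-k_h,&h\le m,\\
\kappa_{i+1}+\xi_{i+1}w_{i+1},&h=h_{i+1}-1,\ 0\le i<I,\\
a,&\text{otherwise,}
\end{cases}
$$

where

$$
w_{i+1}=\min\big\{4s,\ \Lambda\,(|a/\Lambda-\kappa_i|-\delta_i)_+\big\}.
$$

Thus $w_{i+1}$ measures how badly the action at the end of block $i$ missed the key $\kappa_i$.

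Each $g_h$ is independent of $z$ and $1$-Lipschitz in $u$ for the sup norm. The functions $a^*/L$ and $e^*$ are $1$-Lipschitz in $z$, so (3) satisfies the reward condition. The expert earns $1$ at every state, and every other action earns less. Hence Assumption 1 holds and the expert's action is uniquely optimal.

We draw $\theta$, $b$ and all context parameters independently and uniformly from their ranges. Put

$$
\Gamma=\Phi\Big(\frac{\lambda m\varepsilon-\delta_0-\beta}{\sigma\sqrt m}\Big),\qquad w_*=\min\{4s,\Lambda\beta\},\qquad \ell=\lceil\log_4(4s/w_*)\rceil .
$$

**Proposition 11.** *If (2) holds and $\Gamma\ge p_0/2$, then every token learner has average regret at least $\Gamma(I-\ell)/1024$ over this family.*

### B.2 Proof of Proposition 11

Call a demonstration *silent* if $\varphi(z_{h_i})=0$ for all $i\ge1$. Let $c$ be the test context. Let $\mathcal E$ be the event that $c$ appears in no demonstration and that all demonstrations of type $\iota(c)$ are silent.

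**Lemma 12.** $\Pr(\mathcal E)\ge1/2$.

*Proof.* Consider an expert trajectory. As long as no clipping occurs, $z_h=k_h+\sigma\sum_{j<h}\omega_j$ for $h\le m+1$, and the action at the end of block $i$ satisfies

$$
a_{h_{i+1}-1}/\Lambda=z_{h_i}+\sigma\sum_{j=1}^{B-1}L^{-j}\omega_{h_i+j-1}.\tag{4}
$$

The first key is therefore missed by
$$Z=\sigma\sum_{j\le m}\omega_j+\sigma\sum_{j=1}^{B-1}L^{-j}\omega_{m+j},$$
and $\Pr(|Z|>\delta_0)=2p_0$.

Suppose that $|Z|\le\delta_0$ and that the noise is tame. Then $w_1=0$. If $w_i=0$, then $z_{h_i}=\kappa_i+\sigma\omega_{h_i-1}\le2s$. In that case (4) is within $B\sigma\tau=\delta$ of $\kappa_i$, so $w_{i+1}=0$. Throughout this induction $|Lz_h|\le\Lambda(s+\Delta+\delta)\le R$, so clipping indeed does not occur. Hence a demonstration is silent with probability at least $1-3p_0$.

The test context is uniform and independent of the demonstrations. Therefore
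$$\Pr(\mathcal E^c)\le\frac n{4nK}+\frac{3np_0}K\le\frac12 .\qquad∎$$

Let $\mathcal F_0$ be generated by $b$, the test context, the learner's random seed, and the contexts, context parameters and noise of the demonstrations.

The expert's states do not depend on $\theta$ or $b$. Its tokens do not depend on $\theta$, because $\pm\varepsilon$ both round to $0$. So $\mathcal E$ and the token data are $\mathcal F_0$-measurable, and the raw data are determined by $\mathcal F_0$ and $\theta$.

For the next two lemmas, condition on $\mathcal F_0$ and assume $\mathcal E$. Then $\theta$, the parameters of the test context and the test noise are still independent, with their original laws. All variables now refer to the test episode.

**Lemma 13** (the drift cannot be cancelled). $\Pr(w_1\ge w_*)\ge\Gamma/16$.

*Proof.* For $h\le m$ put $D_h=\lambda\min\{|e_h-\theta\varepsilon|,2\varepsilon\}$. For $h\le m+1$ put $y_h=\sum_{j<h}(z_{j+1}-a_j/L)$. The dynamics give

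$$
y_h=k_h+\sum_{j<h}(\chi D_j+\sigma\omega_j).\tag{5}
$$

Since $z_{h+1}=a_h/L+y_{h+1}-y_h$, the states and actions through step $h$ are functions of $y_{2:h}$ and $\theta$. For a token-input learner they are functions of $y_{2:h}$ alone.

Write $y=y_{2:m+1}$, $D=\sum_{h\le m}D_h$, $W=\sum_{h\le m}\omega_h$ and $A=a_{m+B}/\Lambda-y_{m+1}$. Then $D$ is a function of $(y,\theta)$, and $A$ is a function of $(y,\theta,\omega_{m+1:m+B-1})$. By (5),
$$a_{m+B}/\Lambda-\kappa_0=A+\chi D+\sigma W .$$
It therefore suffices to bound the probability of

$$
F=\{|A+\chi D+\sigma W|\ge\delta_0+\beta\},
$$

which is an event in the variables $(y,\theta,\chi,\omega)$.

*Step 1: comparison with uninformative observations.* Fix $\theta$, $\chi$ and a tame $\omega$. Given $y_{2:h-1}$, equation (5) shows that $y_h$ is uniform on a translate of $[0,s]$ by at most $\Delta$. So $y$ has density $s^{-m}$ on the box $[\Delta,s-\Delta]^m$. The box has mass $(1-2\Delta/s)^m\ge1/2$ by (2).

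Let $P'$ be the law under which $y$ is uniform on the box and independent of $(\theta,\chi,\omega)$, which keep their original law. Then

$$
\Pr(F)\ge\tfrac12P'(F\cap\{\omega\text{ tame}\})\ge\tfrac12\big(P'(F)-p_0/16\big).\tag{6}
$$

*Step 2: $P'(D\ge\lambda m\varepsilon)\ge1/2$.* For a token-output learner, $e_h$ is a multiple of $2\varepsilon$, so $D_h\ge\lambda\varepsilon$ always. For a token-input learner, $e_h$ depends only on $y$, and

$$
\min\{|e_h-\varepsilon|,2\varepsilon\}+\min\{|e_h+\varepsilon|,2\varepsilon\}\ge2\varepsilon .
$$

Thus for each $y$, at least one value of $\theta$ gives $D\ge\lambda m\varepsilon$.

*Step 3: the Gaussian tail.* Under $P'$, the pair $(\chi,W)$ is independent of $(A,D)$. Given $(A,D)$, we have $\chi A\ge0$ with probability at least $1/2$. In that case
$$|A+\chi D+\sigma W|\ge D+\sigma\chi W,$$
and $\chi W$ is $\mathcal N(0,m)$ given $\chi$. With Step 2 this gives $P'(F)\ge\Gamma/4$. Since $p_0\le2\Gamma$, (6) gives $\Pr(F)\ge\Gamma/16$. ∎

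For $i\ge1$, let $\mathcal F_i$ be generated by $\mathcal F_0$, $\theta$, $\chi$, the offsets, the pairs $(\kappa_j,\xi_j)$ with $1\le j<i$, and the $\omega_h$ with $h<h_i-1$. Then $w_i$ is $\mathcal F_i$-measurable, while $\kappa_i$, $\xi_i$ and the remaining noise are independent of $\mathcal F_i$.

**Lemma 14** (the learner does not recover). *On $\{w_1\ge w_*\}$, we have $\Pr(w_i=4s\mid\mathcal F_1)\ge1/2$ for all $\ell<i\le I$.*

*Proof.* *Step 1: one block.* Let $1\le i<I$ and $w_i>0$. Given $\mathcal F_i$ and all the noise, the action $a$ at step $h_{i+1}-1$ is a function of $Y=\kappa_i+w_i\xi_i$. The pair $(\kappa_i,Y)$ has density at most $1/(sw_i)$, and $Y\in[0,5s]$. Hence, for all $\nu>0$,

$$
\Pr(|a/\Lambda-\kappa_i|\le\nu\mid\mathcal F_i)\le\frac{5s\cdot2\nu}{sw_i}=\frac{10\nu}{w_i}.
$$

Put $\underline w=8000\delta$. By (2), $\underline w<w_*$ and $H^2\underline w\le s$. For $\underline w\le w<4s$, the event $w_{i+1}\le w$ requires $|a/\Lambda-\kappa_i|\le\delta+w/\Lambda\le w/4000$. So

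$$
\Pr(w_{i+1}\le w\mid\mathcal F_i)\le\frac{w}{400\,w_i}\qquad(\underline w\le w<4s).\tag{7}
$$

*Step 2: a potential.* From now on, also condition on $\mathcal F_1$. Let $S_i=\{w_1,\dots,w_i>\underline w\}$ and $V_i=\mathbf 1_{S_i}\,w_i^{-1/2}$, with $V_i=0$ off $S_i$. On $S_i$, integrate the tail of $V_{i+1}$. This variable is below $\underline w^{-1/2}$, and (7) bounds its tail above $(4s)^{-1/2}$. We get

$$
\mathbb E[V_{i+1}\mid\mathcal F_i]\le\frac1{2\sqrt s}+\int_0^\infty\min\Big\{1,\frac1{400\,w_i\nu^2}\Big\}d\nu=\frac1{2\sqrt s}+\frac{V_i}{10}.
$$

Off $S_i$ we have $V_{i+1}=0$. By induction,

$$
\mathbb EV_i\le2^{1-i}w_*^{-1/2}+s^{-1/2}.\tag{8}
$$

*Step 3: conclusion.* On $S_i$ we have $\underline w/w_i\le\sqrt{\underline w}\,V_i$. So (7) with $w=\underline w$, together with (8), gives

$$
\Pr(S_I^c)\le\frac{\sqrt{\underline w}}{400}\sum_{i<I}\mathbb EV_i\le\frac{2\sqrt{\underline w/w_*}+H\sqrt{\underline w/s}}{400}\le\frac3{400}.
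$$

Now let $i>\ell$ and $i\ge2$. Let $w\uparrow4s$ in (7) and use $\min\{1,\nu\}\le\sqrt\nu$. Then

$$
\Pr(S_{i-1}\cap\{w_i<4s\})\le\frac{\sqrt s}{10}\,\mathbb EV_{i-1}\le\frac{2^{2-i}\sqrt{s/w_*}+1}{10}\le\frac15,
$$

because $2^{i-1}\ge2^\ell\ge2\sqrt{s/w_*}$. Thus $\Pr(w_i=4s)\ge1-\frac15-\frac3{400}\ge\frac12$. In the remaining case $i=1>\ell$, we have $w_*=4s$ and hence $w_1=4s$. ∎

*Proof of Proposition 11.* We may assume $I>\ell$. Fix $\ell<i\le I$.

Suppose that $w_i=4s$, $\xi_i\ge3/4$ and $\omega_{h_i-1}\ge0$. Then $z_{h_i}\ge3s\ge2s+1$, so $\varphi(z_{h_i})=1$. Given $\mathcal F_i$, the last two conditions hold with probability $1/8$. Lemmas 12–14 therefore give

$$
\Pr\big(\mathcal E\cap\{\varphi(z_{h_i})=1\}\big)\ge\frac12\cdot\frac\Gamma{16}\cdot\frac12\cdot\frac18=\frac\Gamma{512}.
$$

Now flip the bit $b_{\iota(c)}$. This preserves the joint law and the event $\mathcal E$. On $\mathcal E$ it leaves even the raw data unchanged, since the bit appears there only multiplied by zero. The dynamics do not involve $b$, so the test trajectory is unchanged too.

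When $\varphi(z_{h_i})=1$, the loss at step $h_i$ is at least $\min\{1,|e_{h_i}-b_{\iota(c)}|\}$. Its average over the two values of the bit is at least $1/2$. So each of these $I-\ell$ checkpoints contributes at least $\Gamma/1024$ to the regret. All other steps contribute nonnegative amounts. ∎

### B.3 Proof of Theorem 2

Put $f(j)=G_{\varepsilon\sqrt j/\sigma}(p)$ and $J=H-2$.

*A bound for each $m$.* Take $B=1$, so that $I=H-1-m$ and $\delta_0=\sigma t\sqrt m$. Let $s$ equal the maximum in (2), which does not depend on $L$ or $\beta$. Given $\beta>0$, set $L=\max\{8000,4s/\beta\}$. Then (2) holds and $\ell=0$.

As $\beta\downarrow0$ we have $L\to\infty$ and $\Gamma\to G_{\varepsilon\sqrt m/\sigma}(p_0)\ge p_0$. Choose $\beta$ so that $\Gamma$ is at least half of this limit.

Since $N\ge4$, we have $\lfloor\log_2N\rfloor-1\ge(\ln N)/3$, and hence $p_0\ge p/36$. Concavity of $G_\mu$ gives $\Gamma\ge f(m)/72$. By Proposition 11, some instance has regret at least

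$$
(H-1-m)\,f(m)/73728.\tag{9}
$$

*Choosing $m$.* The function $f$ is increasing. It is also log-concave, because $\ln\Phi$ is increasing and concave and $\sqrt j$ is concave. Let $m$ be the least index in $\{1,\dots,J\}$ with $f(m)\ge f(J)/2$, and let $k=J-m+1=H-1-m$.

If $m>1$, then $f(J-k)<f(J)/2$. Log-concavity gives $f(j-k)\le f(j)/2$ for all $k<j\le J$. Summing over blocks of length $k$ yields
$$\sum_{j=1}^Jf(j)\le2kf(J)\le4kf(m).$$
If $m=1$, then $k=J$ and the same bound is immediate. Since $f(0)\le f(1)$, we get $\sum_{j=0}^Jf(j)\le8kf(m)$. So (9) is at least $\frac1{589824}\sum_{j=0}^{H-2}f(j)$.

*The term $H\varepsilon$.* This is the two-point argument of [CX, Theorem 8]. Take $g\equiv0$, scalar actions, $\pi^*\equiv\theta\varepsilon$ with $\theta=\pm1$, and $r=1-\min\{1,|u-\theta\varepsilon|\}$. Every token loses at least $\varepsilon$. A token-input learner has no information about $\theta$, and each of its actions loses at least $\varepsilon$ on average over $\theta$. So some instance has regret at least $H\varepsilon$.

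The larger of the two bounds is at least $\Psi(H-1)/589825\ge10^{-6}\,\Psi(H-1)$. ∎

### B.4 Proof of Corollary 3

Uniformly in $p\le1/2$, we have $-\Phi^{-1}(p)=\sqrt{2\ln(1/p)}+O(1)$. Fix $\nu\in(0,1)$. The summand of $\Psi$ with $j=\lfloor\nu H\rfloor$ equals $\Phi(\zeta\,\varepsilon\sqrt H/\sigma)$, where $\zeta\to\sqrt\nu-\sqrt\alpha$. It tends to $1$ if $\nu>\alpha$ and to $0$ if $\nu<\alpha$. By dominated convergence and $\varepsilon\to0$, both $\Psi(H)/H$ and $\Psi(H-1)/H$ tend to $(1-\alpha)_+$. Now apply Theorems 1 and 2. ∎

### B.5 Proof of Theorem 4

Use the given $L$ and $B$, with

$$
N=4,\qquad m=\lfloor H/2\rfloor,\qquad s=1,\qquad \beta=\lambda H\varepsilon/9 .
$$

Then $K=1$ and $p_0=1/(12n)$. The four policies ignore the context and are $L$-Lipschitz. Also $8000\le\Lambda\le8000L$, so $R\le16000L+1$. The hypothesis on $n$ says that
$$\sigma\sqrt{H\ln(12n)}\le\beta .$$
The following estimates hold for $H$ large in terms of $L$.

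- We have $t\le\sqrt{2\ln(12n)}$ and $m+B\le H$, so $\delta_0\le\sqrt2\,\beta$. Hence $\delta_0+\beta\le3\beta\le\lambda m\varepsilon$, and $\Gamma\ge1/2$.
- We have $\tau^2\le2\ln(32H)\ln(12n)$ and $2B^2\ln(32H)<H$, so $\delta<\beta$. This gives the first condition in (2).
- Since $\sigma\tau\le\delta<\beta\le H\varepsilon$ and $\varepsilon\le H^{-4}$, we have $8000H^2\delta\le1$ and $4m\Delta\le H^2(2+H)\varepsilon\le1$. This gives the second condition in (2).
- We have $w_*\ge\varepsilon$, so $\ell\le2+H/(8B)$. Also $I\ge H/(2B)-2$. Hence $I-\ell\ge H/(4B)$.

Proposition 11 now gives regret at least $H/(8192B)$. ∎

### B.6 Proofs of Proposition 5 and Corollary 6

*Proof of Proposition 5.* Run $q\circ\hat\pi$ and $\pi^*$ with the same initial state and noise, and mark the expert's trajectory with a star. By Lemma 8, with probability at least $1-2p$ we have $q(\hat\pi_h(x_h^*))=q(u_h^*)$ for all $h$. On this event $\|\hat\pi_h(x_h^*)-u_h^*\|_\infty\le2\varepsilon$.

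Put $\nu_h=\|u_h-u_h^*\|_\infty$ and $\nu_0=0$. Since $g$ does not depend on $z$, we have $\|z_h-z_h^*\|_2\le\nu_{h-1}$. Hence $\nu_h\le3\varepsilon+L\nu_{h-1}$, and so $\nu_h\le3\varepsilon\min\{H,(1-L)^{-1}\}$. The reward gap at step $h$ is at most $\nu_{h-1}+\nu_h$. The complementary event costs at most $2Hp$. ∎

*Proof of Corollary 6.* Round every offset, key and mask down to a multiple of $\eta$, and let $\mathcal M$ be the set of resulting dynamics. The policies and rewards are unchanged, and each $g_h$ changes by at most $(\Lambda+5)\eta$.

A token learner that is given $\mathcal M$ is still a token learner, so Theorem 4 supplies a hard instance for it. Compare this instance with its rounded version. By the chain rule, the KL divergence between the two laws of all $n+1$ episodes is at most
$$\frac{(n+1)H(\Lambda+5)^2\eta^2}{2\sigma^2}.$$
Take $\eta=c_L\sigma/\sqrt{nH}$ with $c_L$ small. By Pinsker's inequality, the two regrets differ by at most $H/(16384B)$.

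The dynamics have at most $8nH$ real parameters in $[0,1]$, and $4n+1$ signs. The hypotheses of Theorem 4 force $\sigma\le1$. Therefore
$$\ln|\mathcal M|\le8nH\ln(1+1/\eta)+(4n+1)\ln2\le C_L\,nH\ln(nH/\sigma).\qquad∎$$

### B.7 Removing the Fixed Context

Theorem 2 holds, with a smaller universal constant, for systems with $d=2$ and no context.

Number the contexts and fix a large $M$. Encode context $j$ by a second physical coordinate with $\zeta_1=Mj$ and $\zeta_{h+1}=\zeta_h/4+\sigma\omega'_h$. On the interval of radius $4^{-h}M$ around $4^{1-h}Mj$, use the dynamics and policies of context $j$ at step $h$. Interpolate linearly between these intervals and extend by constants outside them. Use half of the reward (3).

The interpolated functions are bounded independently of $M$, so their slopes in $\zeta$ vanish as $M\to\infty$. Hence Assumption 1 holds for large $M$. The probability that any of the $n+1$ episodes leaves its intervals also vanishes. Outside that event, a learner for the original family can simulate the new problem exactly by generating $\zeta$ itself. The lower bound therefore transfers, with a factor $1/2-o(1)$. ∎

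## C Proofs from Section 5

*Proof of Proposition 7.* A deterministic token policy and $q\circ\pi^*$ follow the same trajectory until their first disagreement. The probability of disagreement is therefore the same under either policy. By Lemma 9, the regret of the token policy is at most $3H\varepsilon$ plus $H$ times this probability.

For (i), the demonstrations follow $q\circ\pi^*$, so Lemma 8 bounds the expected probability of disagreement by $2p$.

For (ii), use the halving algorithm (Littlestone, 1988). In each training episode, play the plurality token among the policies that are consistent with all earlier labels. If this token differs from the expert's at some visited state, then at least half of those policies are eliminated. The expert is never eliminated, so at most $\log_2N$ episodes contain a disagreement. Deploy the policy of a uniformly chosen training episode. Its expected probability of disagreement is at most $\log_2N/n$. ∎
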